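# Genealogies of sequential quasi-Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential quasi-Monte Carlo (SQMC) drives both resampling and propagation with one scrambled low-discrepancy point set. We determine its genealogy for nested uniform scramblings of balanced point sets, such as Sobol' points, in continuous, strongly mixing, non-degenerate models on the unit cube. The ancestry of a sample converges to Kingman's coalescent on an explicit deterministic time scale of order $N$, the number of particles. The time to the common ancestor of all $N$ particles has the corresponding limit law. The same holds for conditional SQMC with a reference trajectory drawn from the target. Particle Gibbs therefore needs $N$ at least of the order of the horizon $T$ to update the first state, although the likelihood estimate is already accurate for some $N=o(T)$. Sorting the particles by an inherited tag, and only then by position, removes this obstruction.

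## 1 Notation

The state space is $\mathcal X=[0,1]^d$, and $|A|$ is the Lebesgue measure of $A$. A Markov chain starts at a fixed $x_0$ and moves from $x$ to $\Gamma_t(x,U)$ at step $t$, with $U$ uniform on $\mathcal X$. Its transition density is $q_t(x,y)$. Each $\Gamma_t(x,\cdot)$ is a bijection of $\mathcal X$, with inverse $F_t(x,\cdot)=(F_{t,\ell}(x,\cdot))_{\ell\le d}$. Given potentials $g_t$, the target is

$$\pi_T(dx_{1:T})=\frac1{\mathcal Z_T}\prod_{t=0}^{T-1}g_t(x_t)\,q_{t+1}(x_t,x_{t+1})\,dx_{t+1}.$$

We make two assumptions.

**(A1)** The families $\{\Gamma_t\}$, $\{q_t\}$ and $\{g_t\}$ are equicontinuous, and $\varepsilon\le q_t\le1/\varepsilon$ and $1/a\le g_t\le a$ for positive constants $\varepsilon,a$.

**(A2)** As $\delta\to0$, uniformly in $t\ge2$ and $\ell$, with suprema taken over intervals $I$,

$$\sup_{|I|\le\delta}|\{x:g_t(x)\in I\}|\to0,\qquad \int_{\mathcal X}\sup_{|I|\le\delta}|\{x:F_{t,\ell}(x,y)\in I\}|\,dy\to0 .$$

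For a time-homogeneous model with real-analytic $g$ and $F$, (A2) says only that $g$ is not constant and that each coordinate of $F$ depends on $x$. A random initial state is obtained by letting $\Gamma_1$ ignore $x$.

Let $\eta_t$ be the law of $x_t$ under $\pi_t$. For $t\ge1$ it has a density in $[\varepsilon,1/\varepsilon]$, also written $\eta_t$. Put $\bar g_t=g_t/\eta_t(g_t)$, and define the *reproductive values*

$$h_T=1,\qquad h_t(x)=\bar g_t(x)\int q_{t+1}(x,y)h_{t+1}(y)\,dy .$$

Then $\eta_t(h_t)=1$. By (A1), the $h_t$ lie in $[\varepsilon^2/a^2,a^2/\varepsilon^2]$ and are equicontinuous, uniformly in $T$.

Fix a base $b\ge2$. A *box* of shape $\kappa=(\kappa_0,\dots,\kappa_d)$ is a subset of $[0,1)^{d+1}$ obtained by prescribing the first $\kappa_\ell$ digits of each coordinate $\ell$. Its volume is $b^{-|\kappa|}$, where $|\kappa|=\sum_\ell\kappa_\ell$.

**Definition 1.** A set of $N$ points is *balanced* if every box of volume $\beta$ contains between $N\beta-B$ and $N\beta+B$ of them, and at most one when $\beta\le1/(BN)$. The constant $B$ does not depend on $N$.

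For every $N$, the first $N$ points of a Sobol', Faure or Niederreiter sequence are balanced. Indeed, for these sequences there are integers $e_\ell$ such that a box with every $\kappa_\ell$ divisible by $e_\ell$ contains exactly one point from each successive run of $b^{|\kappa|}$ points (Tezuka, 2013). So $B=b^{e_0+\dots+e_d}$ will do.

To *scramble* a set (Owen, 1995), replace each digit of each coordinate by its image under a permutation of $\{0,\dots,b-1\}$. There is one permutation for each coordinate and each string of preceding digits, and they are independent and uniform. Throughout, $Z^{(j)}=(V^{(j)},U^{(j)})\in[0,1)\times[0,1)^d$, $j\le N$, is a scrambled balanced set. It is almost surely balanced itself.

Let $H:[0,1]\to\mathcal X$ be the Hilbert curve, with a measurable right inverse $H^{-1}$. The curve is $1/d$-Hölder, preserves measure, and is one-to-one outside a null set. The algorithm of Gerber and Chopin (2015) is as follows.

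**Algorithm 1** SQMC

Set $X_0^{(i)}=x_0$ for $i\le N$. For $t=0,\dots,T-1$:

1. Renumber the particles in increasing order of $H^{-1}(X_t^{(i)})$, breaking ties by index.
2. Compute weights $w_t^{(i)}\propto g_t(X_t^{(i)})$ with sum one. Cut $[0,N)$ into consecutive intervals $I_i$ of lengths $Nw_t^{(i)}$.
3. Draw a fresh scrambling $Z^{(1:N)}$.
4. For each $j$, let the parent $a_t^{(j)}$ be the $i$ with $NV^{(j)}\in I_i$, and set $X_{t+1}^{(j)}=\Gamma_{t+1}(X_t^{(a_t^{(j)})},U^{(j)})$.

We write $\mathcal F_t$ for the history up to generation $t$, and $\mu_t$ for the empirical measure of that generation. The likelihood estimate is $\hat{\mathcal Z}_T=\prod_{t<T}\mu_t(g_t)$. Since $a^{-2}\le|I_i|\le a^2$ and the points are balanced, the offspring counts $\nu_t^{(i)}$ are bounded.

Sample $n$ particles of generation $T$ uniformly without replacement. Let $G_s$ be the partition of $\{1,\dots,n\}$ according to their ancestors in generation $T-s$. Kingman's $n$-coalescent $(\mathcal K_u)_{u\ge0}$ starts from singletons and merges each pair of blocks at rate one.

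Constants $c,C>0$ may change from line to line. They never depend on $N$, $T$, $t$ or the particle configuration.

## 2 Summary of earlier work and of the results

Koskela et al. (2020) introduced Kingman limits for SMC genealogies. Brown (2020) and Brown et al. (2021) considered conditional SMC and randomised roundings, and asked how far a less noisy update slows coalescence. These works measure time by a random clock built from offspring counts.

Following a counterexample of Rubenthaler, Koskela et al. (2024) corrected the argument and the clock. Their theorem takes the moves to be independent given the parents, so it does not cover SQMC. For the whole population, Jacob et al. (2015) bound the expected time to the common ancestor by $O(N\log N)$ under multinomial resampling. None of these results is used below.

SQMC applies the idea of rounding to the entire update. At a fixed horizon its mean square error is $o(1/N)$ (Gerber and Chopin, 2015), so one might expect its lineages to survive for much more than $N$ generations. Under (A1) and (A2) they do not.

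- Sample genealogies converge to Kingman's coalescent on a deterministic time scale of order $N$ (Theorem 1).
- The number of ancestors of all $N$ particles has the corresponding limit law (Theorem 2).
- Both statements hold for conditional SQMC in stationarity (Theorem 3).
- If the sort also uses an inherited tag, a sampled pair need not coalesce on this time scale (Theorem 4).

The reason is that SQMC balances the particles across regions of the state space, but each small region holds a nearly independent mixture of families (Lemma 5). What one particle gains, its neighbours lose. These errors cancel in the population total but not within a family (Lemma 6).

Weighting individuals by reproductive value is classical. Tough (2023) uses it to obtain a Wright–Fisher limit for Fleming–Viot particles. The variance decomposition in Lemma 1 is due to Owen (1997).

## 3 Scrambled point sets

Write $S(\phi)=\sum_j\phi(Z^{(j)})$, and $\|\cdot\|$ for the $L^2$ norm. Let $\Pi^\ell_k$ average over all digits of coordinate $\ell$ after the $k$th, with $\Pi^\ell_{-1}=0$. Put

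$$\Pi_\kappa=\prod_\ell\Pi^\ell_{\kappa_\ell},\qquad \Delta_\kappa=\prod_\ell(\Pi^\ell_{\kappa_\ell}-\Pi^\ell_{\kappa_\ell-1}).$$

Then $\phi=\sum_\kappa\Delta_\kappa\phi$ is an orthogonal decomposition.

For an integer $R$, a *slab* is obtained by prescribing the first $R$ digits of one coordinate. Write $z\sim z'$ if $z$ and $z'$ share a slab. Let $\mathcal R$ be generated by the permutations acting on the first $R$ digits. Given $\mathcal R$, each point is uniform on a known cube of side $b^{-R}$. The remaining permutations form independent families, one per slab, and a point depends only on the families of its own $d+1$ slabs.

**Lemma 1.** *(i) We have $\mathbb E S(\phi)=N\int\phi$ and*

$$\operatorname{Var}S(\phi)\le C\sum_\kappa\min(N,b^{|\kappa|})\|\Delta_\kappa\phi\|^2\le CN\|\phi\|^2. \tag{1}$$

*In particular, for every shape $\kappa$,*

$$\operatorname{Var}S(\phi)\le C\big(b^{|\kappa|}\|\phi\|^2+N\|\phi-\Pi_\kappa\phi\|^2\big). \tag{2}$$

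*(ii) For $f\ge0$, we have $\mathbb E\sum_{j\ne j'}f(Z^{(j)},Z^{(j')})\le CN^2\iint f$.*

*(iii) For each $\delta>0$, we have $\mathbb P[|S(\phi)-N\int\phi|>\delta N]=o(1/N)$ uniformly over $|\phi|\le1$.*

*Proof.* (i) Each point is uniform, which gives the mean. If $\kappa_\ell>\kappa'_\ell$, average over the permutations for digit $\kappa_\ell$ of coordinate $\ell$. This annihilates $S(\Delta_\kappa\phi)$ and leaves $S(\Delta_{\kappa'}\phi)$ unchanged, so different shapes give uncorrelated terms.

Fix $\kappa\ne0$, and put $\psi=\Delta_\kappa\phi$ and $\beta=b^{-|\kappa|}$. For a box $Q$ of shape $\kappa$, let $n_Q$ be its count before scrambling and $Q^*$ its uniformly distributed image. Then

$$S(\psi)=\sum_Q(n_Q-N\beta)\psi(Q^*).$$

If two boxes differ before digit $\kappa_\ell$ of some coordinate $\ell$, their terms are uncorrelated, by averaging over the last permutation used for one of them. Each term is thus correlated with at most $b^{d+1}$ terms, and

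$$\operatorname{Var}S(\psi)\le b^{d+1}\|\psi\|^2\sum_Q(n_Q-N\beta)^2.$$

The last sum is at most $B^2/\beta$. It also equals $\sum_Qn_Q(n_Q-N\beta)\le BN$.

(ii) Suppose two points agree in exactly $\kappa_\ell$ leading digits of each coordinate $\ell$. After scrambling, the pair is uniform on the set of pairs with this property, which has volume $(1-1/b)^{d+1}\beta$. The number of such ordered pairs is zero if $\beta\le1/(BN)$. Otherwise it is at most $N(N\beta+B)\le(1+B^2)N^2\beta$.

(iii) Choose $R$ with $b^{(d+1)R}$ of order $\sqrt N$. The conditional mean given $\mathcal R$ is within $Bb^{(d+1)R}=o(N)$ of $N\int\phi$. Each of the $(d+1)b^R$ remaining families affects at most $Nb^{-R}+B$ points. For large $N$, the bounded differences inequality bounds the probability by $2\exp(-c\delta^2b^R)$. □

**Lemma 2.** *Let $A_1,\dots,A_k$ be disjoint with union $A$, and let $N\ge Bb^{(d+1)R}$. The total variation distance between the counts $(S(\mathbb I_{A_l}))_{l\le k}$ and independent Poisson variables with means $N|A_l|$ is at most*

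$$CN^2\,|\{(z,z')\in A^2:z\sim z'\}|+Bb^{(d+1)R}|A|,$$

*where $C$ does not depend on $k$ or $R$.*

*Proof.* We use Arratia et al. (1989, Theorem 2). Suppose each indicator in a finite family is independent of all those outside a neighbourhood containing it. Then the family is within $4(b_1+b_2)$ in total variation of independent Poisson variables with the same means. Here $b_1$ sums the products of means over ordered neighbouring pairs, and $b_2$ sums the means of products over distinct such pairs.

Apply this given $\mathcal R$ to the indicators of $\{Z^{(j)}\in A_l\}$, two being neighbours when their points share a slab. The conditional intensity of the points is within $Bb^{(d+1)R}$ of $N$. This bounds $b_1$ by the first term, and the cost of changing the Poisson means by the second. Lemma 1(ii) bounds $\mathbb Eb_2$ by the first term. □

## 4 One generation of SQMC

We assume (A1) and (A2) unless stated otherwise.

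### 4.1 Coalescence rate

Fix $t<T$. For an interval $I$ and a state $x$, put

$$\phi_{I,x}(v,u)=\mathbb I_{\{Nv\in I\}}\,h_{t+1}(\Gamma_{t+1}(x,u)).$$

Write $\phi_i=\phi_{I_i,X_t^{(i)}}$. Then $Y_i=S(\phi_i)$ is the total reproductive value of the children of particle $i$. The coalescence rate and the clock are the deterministic quantities

$$\lambda_t=\int\eta_t(dx)\,\frac1N\int_0^N\operatorname{Var}S\big(\phi_{[\theta,\theta+\bar g_t(x)),x}\big)\,d\theta,\qquad \sigma_N(s)=\frac1N\sum_{t=T-s}^{T-1}\lambda_t. \tag{3}$$

They may depend on $N$, $T$ and the point set. By (1), $\lambda_t\le C$.

For a lower bound, (A2) gives $\delta_0>0$ with $\varepsilon\int(g_t-\min g_t)\ge3\delta_0$ for all $t\ge2$. Call $x$ *low* if $g_t(x)\le\min g_t+\delta_0$. By (A1), the low states have measure at least $c$.

Suppose that $x$ is low, that a probability measure $\mu$ satisfies $\mu(g_t)\ge\min g_t+2\delta_0$, and that $I\subset[0,N)$ has length $g_t(x)/\mu(g_t)$. Then $|I|\le1-\delta_0/a$. So $S(\phi_{I,x})$ vanishes with probability at least $\delta_0/a$, while its mean is at least $c$. Hence

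$$\operatorname{Var}S(\phi_{I,x})\ge c_0>0. \tag{4}$$

Taking $\mu=\eta_t$ gives $\lambda_t\ge c$ for $t\ge2$ and large $N$. Therefore

$$c(s-2)/N\le\sigma_N(s)\le Cs/N. \tag{5}$$

**Sanity check.** Substituting independent uniform points in (3) gives $\eta_{t+1}(h_{t+1}^2)+O(1/N)$. For constant potentials this is the Wright–Fisher rate 1. Suppose instead that each interval $[i/N,(i+1)/N)$ holds one scrambled point $V^{(j)}$, and that $\bar g_t$ and $h_{t+1}$ are close to 1. Then $\lambda_t$ is close to $\int_0^12\theta(1-\theta)\,d\theta=1/3$. With exactly constant potentials, every particle would have one child, so (A2) cannot simply be dropped.

Let $Y=\sum_iY_i$ and $\bar Y=\mathbb E[Y|\mathcal F_t]$. Both lie in $[cN,CN]$, and

$$\mathbb E[Y_i|\mathcal F_t]=h_t(X_t^{(i)})\,\eta_t(g_t)/\mu_t(g_t). \tag{6}$$

It follows that $L_t=\mu_t(h_t)\prod_{r<t}\mu_r(\bar g_r)$ is a martingale, with

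$$L_0=1,\qquad L_{t+1}/L_t=Y/\bar Y,\qquad L_T=\hat{\mathcal Z}_T/\mathcal Z_T.$$

The next lemma is a form of the variance reduction of Gerber and Chopin (2015) that is uniform in time.

**Lemma 3.** *Under (A1) alone, there is a sequence $\delta_N\to0$ such that*

$$\operatorname{Var}\Big[\sum_{i\in\mathcal A}Y_i\Big|\mathcal F_t\Big]\le\bar Y^2\delta_N/N$$

*for every run $\mathcal A$ of consecutive particles along which $H^{-1}(X_t^{(i)})$ is non-decreasing. If $\Gamma_t,q_t,g_t$ are Lipschitz uniformly in $t$, one can take $\delta_N=CN^{-\gamma}$, where $\gamma=2/3$ for $d=1$ and $\gamma=1/d$ for $d\ge2$.*

*Proof.* The function $\phi=\sum_{i\in\mathcal A}\phi_i$ vanishes for $v$ outside an interval. On that interval it equals $h_{t+1}(\Gamma_{t+1}(H(y(v)),u))$, with $y$ non-decreasing.

Divide the $v$-axis into $b^k$ equal cells. At most two contain an endpoint of the interval. The oscillations $o_j$ of $y$ on the interior cells sum to at most 1, so at most $b^{k/2}$ of them exceed $b^{-k/2}$. By equicontinuity, $\|\phi-\Pi_{(k,\dots,k)}\phi\|\to0$ uniformly as $k\to\infty$. Apply (2) with $k\to\infty$ and $b^{(d+1)k}=o(N)$.

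In the Lipschitz case put $d'=\max(d,2)$ and $\kappa(r)=(d'r,r,\dots,r)$. The Hölder property and Jensen's inequality give

$$\|\phi-\Pi_{\kappa(r)}\phi\|^2\le C\Big(b^{-2r}+b^{-d'r}\sum_jo_j^{2/d'}\Big)\le Cb^{-2r}.$$

Group the shapes in (1) by the least $r$ with $\kappa\le\kappa(r)$. The variance is at most

$$C\sum_r\min(N,b^{(d+d')r})\,b^{-2r}\le CN^{1-2/(d+d')}.\qquad\square$$

Applying the lemma to the whole population gives, for $t_0\le t$,

$$\operatorname{Var}[L_t/L_{t_0}|\mathcal F_{t_0}]\le\exp\{(t-t_0)\delta_N/N\}-1. \tag{7}$$

### 4.2 Labels of neighbouring particles

Give the particles of some generation $t_0$ arbitrary labels from a fixed finite set. Children inherit their parent's label, and labels do not affect the algorithm. Let $\mu_t^\alpha$ be the part of $\mu_t$ with label $\alpha$, and put

$$p_t(\alpha)=\mu^\alpha_t(h_t)/\mu_t(h_t).$$

In Lemmas 4–6, a random quantity is $o(1)$ if its conditional $L^1$ norm given $\mathcal F_{t_0}$ tends to zero as $N\to\infty$. The convergence is uniform over $T$, $t_0$, the labelled configuration at $t_0$, and $t\ge t_0+\sqrt N$.

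**Lemma 4.** *Uniformly over deterministic measurable $f$ with $|f|\le1$,*

$$\mu_t^\alpha(f)=\mu_t^\alpha(1)\eta_t(f)+o(1).$$

*In particular $\mu_t(f)=\eta_t(f)+o(1)$ and $p_t(\alpha)=\mu_t^\alpha(1)+o(1)$. The same holds in generation $t-1$.*

*Proof.* Let $Q_tf(x)=g_{t-1}(x)\int q_t(x,y)f(y)\,dy$. By (1), $\mu_t^\alpha(f)$ is within $CN^{-1/2}$ of $\mu_{t-1}^\alpha(Q_tf)/\mu_{t-1}(g_{t-1})$ in $L^2$. For fixed $r$ and $Q=Q_{t-r+1}\cdots Q_t$, iteration gives

$$\mu_t^\alpha(f)=\frac{\mu^\alpha_{t-r}(Qf)}{\prod_{j=t-r}^{t-1}\mu_j(g_j)}+o(1). \tag{8}$$

The map $f\mapsto Qf/Q1$ is a product of $r$ Markov kernels, each with density proportional to $q_j(x,y)\psi_j(y)$ for some $\psi_j>0$. Each kernel dominates $\varepsilon^2$ times a fixed probability measure. Since $\eta_t(f)$ is an average of values of $Qf/Q1$,

$$|Q(f-\eta_t(f))|\le2(1-\varepsilon^2)^r\,Q1 .$$

Apply (8) to $f-\eta_t(f)$ and to 1, and let $r\to\infty$. The argument uses only that $t-t_0\to\infty$. □

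Fix $W\ge1$, and cut $[0,1]$ into $m=\lfloor N/W\rfloor$ equal *windows*. A particle of generation $t$ belongs to window $J$ if $H^{-1}(X_t^{(i)})\in J$. The *word* of $J$ lists the labels of its $n_J$ particles in sorted order.

Condition on $\mathcal F_{t-1}$, and let $x(v)$ be the state of the parent selected by $v$. The points that send a child to $J$ form the set

$$A_J=\{(v,u):H^{-1}(\Gamma_t(x(v),u))\in J\}.$$

For fixed $v$, the child's Hilbert coordinate $y$ has density $q_t(x(v),H(y))$, and $u=F_t(x(v),H(y))$. Hence $\varepsilon/m\le|A_J|\le1/(\varepsilon m)$. By Lemma 1(ii), $\mathbb E[n_J^2|\mathcal F_{t-1}]\le CW^2$, and the children are almost surely distinct.

Define

$$\chi(y)=b^{-R}+\sum_{\ell=1}^d\max_I|\{v:F_{t,\ell}(x(v),H(y))\in I\}|,$$

where $I$ ranges over the $b$-adic intervals of length $b^{-R}$. For every point $z$,

$$|\{z'\in A_J:z'\sim z\}|\le\varepsilon^{-1}\int_J\chi. \tag{9}$$

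For a fixed $E\subset\mathcal X$ we have $|\{v:x(v)\in E\}|\le a^2\mu_{t-1}(E)$. Given $\mathcal F_{t-2}$, the variable $\mu_{t-1}(E)$ has mean at most $|E|/\varepsilon$ and variance at most $C/N$. So (A2) gives, for $t\ge2$,

$$\mathbb E\Big[\int_0^1\chi\,\Big|\mathcal F_{t-2}\Big]\le\omega_R+Cb^RN^{-1/2},\qquad\text{where }\omega_R\to0\text{ as }R\to\infty. \tag{10}$$

**Lemma 5.** *Put $\hat p(\alpha)=\mu_{t-1}^\alpha(1)$. Given $\mathcal F_{t-1}$, compare the word of $J$ with a word whose length is Poisson with mean $N\int_J\eta_t\circ H$ and whose letters are independent draws from $\hat p$. For fixed $W$, the total variation distance, averaged over windows, is $o(1)$.*

*Proof.* Cut $J$ into equal subintervals. Partition $A_J$ according to the label and the subinterval of the child, and apply Lemma 2. By (9), the average error over windows is at most

$$CW^2\int_0^1\chi+Cb^{(d+1)R}W/N .$$

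The Poisson mean for label $\alpha$ and subinterval $J'$ is $N\int_{J'}q^\alpha\circ H$, where by Lemma 4

$$q^\alpha(y)=\frac{\mu^\alpha_{t-1}(g_{t-1}\,q_t(\cdot,y))}{\mu_{t-1}(g_{t-1})}=\hat p(\alpha)\eta_t(y)+o(1)$$

uniformly in $y$. Replacing $q^\alpha$ by $\hat p(\alpha)\eta_t$ costs on average at most $2W\sum_\alpha\int|q^\alpha-\hat p(\alpha)\eta_t|=o(1)$.

Neither bound depends on the number of subintervals. As that number grows with $N$ fixed, the counts determine the word with probability tending to one, both for the particles and for the Poisson process. Finally use (10), letting $N\to\infty$ and then $R\to\infty$. □

### 4.3 Variance of a family

We first remove long-range covariances. Fix $\Lambda_0\ge a^2$, and choose $k$ with $\Lambda=Nb^{-k}\in[\Lambda_0,b\Lambda_0)$. Cut $[0,N)$ into *blocks* $D$ of length $\Lambda$. Let $\phi^\circ(v,u)$ be $\phi(v,u)$ minus its average over $v$ in the block containing $Nv$.

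Condition on all permutations except those acting on digits of $V$ after the $k$th. Then $S(\phi-\phi^\circ)$ is determined, and the contributions of the blocks to $S(\phi^\circ)$ are independent with mean zero. Hence

$$\operatorname{Var}S(\phi)=\operatorname{Var}S(\phi-\phi^\circ)+\sum_D\operatorname{Var}S(\mathbb I_{\{Nv\in D\}}\phi^\circ). \tag{11}$$

If $|I|\le a^2$, then $\phi_{I,x}-\phi^\circ_{I,x}$ is bounded by $C/\Lambda$ and supported on at most two blocks. So (1) gives

$$0\le\operatorname{Var}S(\phi_{I,x})-\operatorname{Var}S(\phi^\circ_{I,x})\le C/\Lambda_0. \tag{12}$$

For intervals of length at most $a^2$, the covariance of $S(\phi^\circ_{I,x})$ and $S(\phi^\circ_{I',x'})$ has three properties.

(a) It is bounded and equicontinuous in $x,x'$, and moving the endpoints by $\delta$ changes it by at most $C\sqrt\delta$. This follows from (1).

(b) It vanishes unless some block meets both intervals.

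(c) It is unchanged when both intervals are translated within $[0,N)$ by the same multiple of $\Lambda$. Indeed, it is a sum over blocks. Any block can be translated onto any other by permuting the values of the first $k$ digits, which preserves the law of the scrambled set.

**Lemma 6.** *Let $f$ be a fixed function on the labels. Put $\zeta_i=f(\text{label of }i)-p_t(f)$ and $\xi=\sum_i\zeta_iY_i$. Then*

$$N^{-1}\operatorname{Var}[\xi|\mathcal F_t]=\lambda_t\operatorname{Var}_{p_t}(f)+o(1).$$

*Proof.* By (1) and Lemma 4, $p_t=\hat p+o(1)$. By (1) again, we may replace $p_t$ by $\hat p$ throughout.

*Step 1: localisation.* Let $\psi=\sum_i\zeta_i\phi_i$. The function $\psi-\psi^\circ$ is bounded, constant in $v$ on blocks, and equicontinuous in $u$. Applying (2) with shape $(k,r,\dots,r)$ gives

$$N^{-1}\operatorname{Var}S(\psi-\psi^\circ)\le Cb^{dr}/\Lambda_0+e_r,\qquad e_r\to0 \text{ as } r\to\infty.$$

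This is arbitrarily small when $r$, and then $\Lambda_0$, are large. By (11) and (12), it suffices to prove the lemma for fixed $\Lambda_0$, with $\phi^\circ$ replacing $\phi$ in both $\xi$ and $\lambda_t$. Constants may now depend on $\Lambda_0$. The variance becomes

$$\sum_{i,j}\zeta_i\zeta_j\Psi_{ij},\qquad \Psi_{ij}=\operatorname{Cov}[S(\phi_i^\circ),S(\phi_j^\circ)|\mathcal F_t].$$

Here $|\Psi_{ij}|\le C$, and $\Psi_{ij}=0$ for $|i-j|>C$.

*Step 2: reduction to finitely many matrices.* Discard pairs from different windows, and windows with $n_J>W^2$. Since $\mathbb En_J^2\le CW^2$, the expected cost is at most $Cm\le CN/W$.

Let $x_J$ be the image under $H$ of the left endpoint of $J$. Uniformly over the remaining windows, the states in $J$ are within $o(1)$ of $x_J$. Their interval lengths are within $o(1)$ of $\bar g_t(x_J)$, because $\mu_t(g_t)=\eta_t(g_t)+o(1)$.

Fix $\delta\in(0,1)$. After translation by a multiple of $\Lambda$, there is $\theta\in\delta\mathbb Z\cap[0,\Lambda)$ such that, for each $j$, the endpoints of the $j$th interval of the window are within $\delta+o(1)$ of those of

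$$[\theta+(j-1)\bar g_t(x_J),\ \theta+j\bar g_t(x_J)).$$

Let $\Psi^{J,\theta}$ be the deterministic covariance matrix for these intervals, with all states equal to $x_J$. By (a)–(c), replacing $\Psi$ by $\Psi^{J,\theta}$ costs at most $C(\sqrt\delta+o(1))n_J$ in window $J$.

*Step 3: averaging the labels.* The phase $\theta$ may depend on the labels, so we control all its values at once. Number the particles within $J$, and put

$$\Xi_{J,\theta}=\sum_{i,j\le n_J}\big(\zeta_i\zeta_j-\mathbb I_{\{i=j\}}\operatorname{Var}_{\hat p}(f)\big)\Psi^{J,\theta}_{ij}.$$

Given $\mathcal F_{t-1}$, this is a function of the word, and it is bounded by $CW^2$ when $n_J\le W^2$.

For the comparison word of Lemma 5, the $\zeta_i$ are independent and centred. Given the length, terms belonging to different unordered pairs are then centred and uncorrelated, and at most $Cn_J$ are non-zero. So the second moment is at most $CW$. There are at most $C/\delta$ phases, and Lemma 5 gives

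$$\frac1N\sum_J\mathbb E\Big[\max_\theta|\Xi_{J,\theta}|\,;\,n_J\le W^2\Big]\le\frac C{\delta\sqrt W}+o(1).$$

*Step 4: averaging the phase.* It remains to evaluate the sum of the diagonal entries. By (a) and (c), the function

$$\theta\mapsto\operatorname{Var}S(\phi^\circ_{[\theta,\theta+\bar g_t(x)),x}),\qquad 0\le\theta\le N-a^2,$$

extends to a bounded, $\Lambda$-periodic, uniformly $1/2$-Hölder function. Let $\bar\Psi(x)$ be its mean over a period. By Fejér's theorem, the function is within $\delta$ of a trigonometric polynomial with the same mean, bounded coefficients, and degree at most some $l_\delta$.

Fix $\iota>0$. Call $x$ *resonant* if $l\bar g_t(x)/\Lambda$ is within $\iota$ of an integer for some $1\le l\le l_\delta$. If $x_J$ is not resonant, summing geometric series gives, for every $\theta$,

$$\Big|\sum_{j\le n_J}\Psi^{J,\theta}_{jj}-n_J\bar\Psi(x_J)\Big|\le\delta n_J+Cl_\delta/\iota.$$

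The resonant values of $\bar g_t$ lie in at most $Cl_\delta^2$ intervals of length at most $C\iota$. By equicontinuity and (A2), the expected fraction of particles in resonant windows is, for large $N$, at most some $e_\delta(\iota)$ that tends to zero with $\iota$. Also, by (a) and Lemma 4,

$$\frac1N\sum_Jn_J\bar\Psi(x_J)=\mu_t(\bar\Psi)+o(1)=\eta_t(\bar\Psi)+o(1).$$

Up to $O(1/N)$, the number $\eta_t(\bar\Psi)$ is $\lambda_t$ with $\phi^\circ$ in place of $\phi$.

After division by $N$, the limiting $L^1$ error from Steps 2–4 is at most

$$C\Big(\sqrt\delta+\frac1{\delta\sqrt W}+\frac{l_\delta}{\iota W}+e_\delta(\iota)\Big).$$

Let $W\to\infty$, then $\iota\to0$, then $\delta\to0$. □

## 5 SQMC genealogies

### 5.1 A sample of $n$ particles

**Theorem 1.** *Assume (A1) and (A2), and run Algorithm 1 with scrambled balanced point sets. For fixed $n$ and $k$, the total variation distance between*

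$$(G_{s_1},\dots,G_{s_k})\quad\text{and}\quad(\mathcal K_{\sigma_N(s_1)},\dots,\mathcal K_{\sigma_N(s_k)})$$

*tends to zero as $N\to\infty$, uniformly over $T$ and $0\le s_1<\dots<s_k\le T$.*

*If $T/N\to\infty$ and $\tau_N(u)=\max\{s\le T:\sigma_N(s)\le u\}$, then $(G_{\tau_N(u)})_{u\ge0}$ converges weakly to $\mathcal K$ in the Skorokhod topology.*

*Proof.* Consider a labelled population. In the notation of Lemma 6,

$$p_{t+1}(f)-p_t(f)=\xi/Y.$$

Given $\mathcal F_t$, the variable $\xi$ has mean zero by (6) and variance at most $CN$. Lemma 3 and the Cauchy–Schwarz inequality give

$$\big|\mathbb E[\xi/Y|\mathcal F_t]\big|=\big|\mathbb E[\xi(1/Y-1/\bar Y)|\mathcal F_t]\big|\le C\sqrt{\delta_N}/N.$$

The variables $|\xi|/N$ and $|Y-\bar Y|/N$ are bounded. By Lemma 1(iii), they exceed any fixed $\delta$ with probability $o(1/N)$. So the third absolute moment of $\xi/Y$ is $o(1/N)$, and its second moment is $\operatorname{Var}[\xi|\mathcal F_t]/\bar Y^2+o(1/N)$. Moreover $\bar Y/N=1+o(1)$ by (6) and Lemma 4.

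For a polynomial $P$, Taylor's theorem, Lemma 6 and polarisation now give

$$\mathbb E[P(p_{t+1})|\mathcal F_t]=P(p_t)+\frac{\lambda_t}N\mathcal LP(p_t)+o(1/N),$$

where

$$\mathcal L=\frac12\sum_{\alpha,\alpha'}p(\alpha)\big(\mathbb I_{\{\alpha=\alpha'\}}-p(\alpha')\big)\partial_\alpha\partial_{\alpha'}$$

is the Wright–Fisher generator. In the first $\sqrt N$ generations after $t_0$, the error is still $O(1/N)$.

The operator $\mathcal L$ preserves the finite-dimensional space of polynomials of degree at most $n$. Fix $\rho$ and let $t_1-t_0\le\rho N$. Apply the expansion at each time $t$ to $e^{u_{t+1}\mathcal L}P$, where $u_t=N^{-1}\sum_{r=t}^{t_1-1}\lambda_r$. Summing over $t$ gives, uniformly in the configuration at $t_0$,

$$\mathbb E[P(p_{t_1})|\mathcal F_{t_0}]=e^{u_{t_0}\mathcal L}P(p_{t_0})+o(1). \tag{13}$$

For $P(p)=\prod_{j\le n}p(\alpha_j)$, differentiation gives

$$\mathcal LP=\sum_{i<j}\Big(\mathbb I_{\{\alpha_i=\alpha_j\}}\prod_{l\ne j}p(\alpha_l)-P\Big).$$

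This is the usual moment duality. If the blocks of $\mathcal K_u$ receive independent labels from $p$, then $e^{u\mathcal L}P(p)$ is the probability that each $j$ receives $\alpha_j$.

Suppose first that $s_k\le\rho N$. In each generation $T-s_j$, give every particle an independent uniform colour from a set of size $K$, and append it to the inherited label. This replaces $p_t$ by its product with the uniform law, up to $O(N^{-1/2})$ in $L^2$. Since $h_T=1$, the sample has labels $\alpha_1,\dots,\alpha_n$ with probability $\mathbb E\prod_jp_T(\alpha_j)+O(1/N)$.

Apply (13) and the duality between successive colouring times, working back from $T$. The colours of the sample are then within $o(1)$ in total variation of those obtained by colouring the blocks of each $\mathcal K_{\sigma_N(s_j)}$ independently. In both constructions the colours identify the partitions, except with probability at most $kn^2/K$. Let $K\to\infty$.

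By (5), both processes have a single block at lag $\lfloor\rho N\rfloor$, except with probability at most $n^2e^{-c\rho}+o(1)$. They then keep a single block, so letting $\rho\to\infty$ removes the restriction on $s_k$.

For weak convergence, take a fine grid on a bounded time interval. With high probability $\mathcal K$ loses at most one block in each cell. A coarsening process that agrees with it on the grid then makes the same jumps in the same cells. Convergence on the grid therefore implies convergence in the Skorokhod topology. □

### 5.2 The whole population

A sample could miss small families that survive for a long time. The next two lemmas rule this out.

**Lemma 7.** *There are $\rho_0,c>0$ such that the following holds for large $N$ and $2\le t<T$. If $\mathcal A$ is the set of descendants in generation $t$ of $n_0\le\rho_0N$ given particles of generation $t-2$, then*

$$\mathbb E\Big[\operatorname{Var}\Big[\sum_{i\in\mathcal A}Y_i\Big|\mathcal F_t\Big]\Big|\mathcal F_{t-2}\Big]\ge cn_0.$$

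*Proof.* The family has at most $Cn_0$ members in generations $t-1$ and $t$. The expected number of low members of $\mathcal A$ is at least $c_1n_0$, for some $c_1>0$. By Lemma 1(iii), $\mu_t(g_t)\ge\min g_t+2\delta_0$ with probability $1-o(1)$, and on that event (4) applies to every low member.

Fix $\Lambda_0$ so that the error in (12) is at most $c_0/2$. Call a member *isolated* if no block meets both its interval and that of another member. On the event above, (11) shows that each isolated low member contributes at least $c_0/2$ to the variance. So it suffices to bound the expected number of non-isolated members by $c_1n_0/2$.

A member is isolated unless one of the following holds.

1. Another member lies in the same or an adjacent window.
2. An adjacent window holds at most $a^2\Lambda$ particles.

By Lemma 1(ii), the expected number of members of the first kind is at most $Cn_0^2/m\le CW\rho_0n_0$.

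For the second kind, condition on $\mathcal F_{t-1}$. Call a window $J$ *bad* if $m\int_J\chi>\varepsilon^2/2$. The fraction of bad windows is at most $C\int_0^1\chi$. So the expected number of members next to one is at most $Cn_0\int_0^1\chi$.

Now let $J$ be a window that is not bad, and condition also on $Z^{(j)}=z$. Let $Q$ be the cube of side $b^{-R}$ containing $z$. Remove from $A_J$ the slabs through $Q$, leaving a set $A'$. By (9), $N|A'|\ge\varepsilon W/2$.

Given $\mathcal R$, on the event $Z^{(j)}\in Q$, the point $Z^{(j)}$ is uniform on $Q$ and independent of $S(\mathbb I_{A'})$. For large $W$, Chebyshev's inequality and (1) therefore give

$$\mathbb P[S(\mathbb I_{A'})\le a^2\Lambda\,|\,Z^{(j)}=z]=\mathbb P[S(\mathbb I_{A'})\le a^2\Lambda\,|\,Z^{(j)}\in Q]\le Cb^{(d+1)R}/W .$$

Integrate over the points $z$ that produce a member, and sum over $j$. With (10), the expected number of non-isolated members is at most

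$$Cn_0\big(\omega_R+b^RN^{-1/2}+b^{(d+1)R}/W+W\rho_0\big).$$

Choose $R$, then $W$, then $\rho_0$. □

**Lemma 8.** *There is $\rho_1>0$ with the following property. Let $6\le r\le\rho_1N$ and $t_1+r\le T$. Given $\mathcal F_{t_1}$, a set of $n_0$ particles of generation $t_1$ has a descendant in generation $t_1+r$ with probability at most $Cn_0/r+o(1)$, uniformly.*

*Proof.* Let $\mathcal E$ be the event that $L_t/L_{t_1}\in[1/2,2]$ for $t_1\le t\le t_1+r$. By (7) and Doob's inequality, $\mathbb P[\mathcal E]\to1$. It suffices to show that the family of one particle survives, and $\mathcal E$ occurs, with probability at most $C/r$.

Give that family the label $\alpha$. By (6),

$$p_{t+1}(\alpha)L_{t+1}=\frac{L_t}{\bar Y}\sum_{i\text{ with label }\alpha}Y_i \tag{14}$$

has conditional mean $p_t(\alpha)L_t$. Let $M_j$ be the martingale $Np_t(\alpha)L_t/L_{t_1}$ observed at $t=t_1+3j$, and let $\mathbb E_j$ denote conditional expectation at that time. Bounded offspring counts give $M_{j+1}\le CM_j$, and $M_0\le C$.

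Stop at the first index $\tau$ at which $M_j=0$, or $M_j>r$, or $L_t/L_{t_1}\notin[1/2,2]$, or $j=\lfloor r/3\rfloor$. Before $\tau$, the family size is comparable to $M_j$, and is at most $\rho_0N$ if $\rho_1$ is small. Lemma 7 then gives $\mathbb E_j(M_{j+1}-M_j)^2\ge cM_j$. By Taylor's theorem on $[0,CM_j]$, for $j<\tau$,

$$\mathbb E_jM_{j+1}^{1/2}\le M_j^{1/2}-cr^{-1/2},\qquad \mathbb E_jM_{j+1}^{3/2}\ge M_j^{3/2}+cM_j^{1/2}.$$

The first inequality gives $\mathbb E_j[\tau-j]\le C(rM_j)^{1/2}$ on $\{j<\tau\}$. The second, with $M_\tau\le Cr$ and $\mathbb EM_\tau=M_0$, then gives

$$\mathbb E\tau^2\le2\,\mathbb E\sum_{j<\tau}(\tau-j)\le C\sqrt r\;\mathbb E\sum_{j<\tau}M_j^{1/2}\le C\sqrt r\;\mathbb EM_\tau^{3/2}\le Cr .$$

Survival on $\mathcal E$ forces $M_\tau>r$ or $\tau=\lfloor r/3\rfloor$. By Markov's inequality, each has probability at most $C/r$. □

Let $N_s$ be the number of ancestors in generation $T-s$ of all $N$ final particles. For independent standard exponential variables $E_k$, put

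$$\Phi_j(u)=\mathbb P\Big[\sum_{k>j}E_k\Big/\tbinom k2\le u\Big].$$

This is the probability that Kingman's coalescent, started from infinitely many blocks, has at most $j$ blocks at time $u$. That process has a finite expected number of blocks at every positive time.

**Theorem 2.** *Under the conditions of Theorem 1, for each $j\ge1$,*

$$\sup_{0\le s\le T}\big|\mathbb P[N_s\le j]-\Phi_j(\sigma_N(s))\big|\longrightarrow0$$

*as $N\to\infty$, uniformly in $T$. In particular, if $T/N\to\infty$, the time to the common ancestor of all $N$ particles is of order $N$ in probability. Measured by $\sigma_N$, it has limiting distribution function $\Phi_1$.*

*Proof.* The population has at least as many ancestors as any sample. Theorem 1 with $n\to\infty$ gives $\mathbb P[N_s\le j]\le\Phi_j(\sigma_N(s))+o(1)$.

For the other direction, fix a small $\rho$, put $r=\lfloor\rho N\rfloor$, and suppose $s\ge2r$. Sample $n$ particles from generation $T-r$. By Lemma 4, the label frequencies there equal $p_{T-r}+o(1)$. So the proof of Theorem 1 shows that the partition of this sample by ancestors in generation $T-s$ is close in law to $\mathcal K_u$, where $u=\sigma_N(s)-\sigma_N(r)\ge c\rho$.

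Let $\mathcal A$ contain the particles of generation $T-r$ whose ancestor in generation $T-s$ is not an ancestor of the sample. Their expected fraction is at most the probability that an additional sampled particle forms a singleton block. By exchangeability and the finite mean block count, this is at most $C_\rho/n+o(1)$.

By Lemma 8, $\mathcal A$ has a descendant in generation $T$ with probability at most $C_\rho/n+o(1)$, after enlarging $C_\rho$. If it has none, $N_s$ is at most the number of ancestors of the sample. Letting $n\to\infty$ gives

$$\mathbb P[N_s\le j]\ge\Phi_j(\sigma_N(s)-C\rho)-o(1).$$

For $s<2r$ the same bound is trivial once $C$ is enlarged. Let $\rho\to0$, using the uniform continuity of $\Phi_j$. □

**Remark 1.** All the estimates above are uniform in the starting configuration. For lags up to $T-t_0$, Theorems 1 and 2 therefore hold conditionally on $\mathcal F_{t_0}$, uniformly in the configuration at $t_0$.

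## 6 Extension to conditional SQMC

### 6.1 The conditional SQMC update

We apply the construction of Andrieu et al. (2010) to scrambled points. Given a reference trajectory $x^*_{1:T}$, with $x_0^*=x_0$, choose the immortal particle of generation 0 uniformly. Replace step 3 of Algorithm 1 by the following.

1. Draw $Nv^*$ uniformly from the interval of the immortal particle, and set $u^*=F_{t+1}(x_t^*,x^*_{t+1})$.
2. Draw an index $j^*$ uniformly. Particle $j^*$ will be the next immortal particle.
3. Scramble conditionally on $Z^{(j^*)}=(v^*,u^*)$. This prescribes one value of each permutation used by point $j^*$.

Particle Gibbs returns the trajectory $x'_{1:T}$ of a uniformly chosen final particle.

**Lemma 9.** *If $x^*\sim\pi_T$, the conditional particle system has density $L_T$ with respect to the unconditional one. Given the system, the immortal line is the ancestral line of a uniformly chosen final particle. Hence the particle Gibbs kernel is $\pi_T$-reversible.*

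*Proof.* First draw each $u^*$ uniformly, so that $x^*$ is the Markov chain without potentials. Given $j^*$, the scrambling is then conditioned only on particle $j^*$ choosing the immortal parent. That event has probability $g_t(x_t^*)/(N\mu_t(g_t))$.

The system and its immortal indices therefore have joint density

$$N^{-(T+1)}\prod_{t<T}\frac{N\mu_t(g_t)}{g_t(x_t^*)}$$

when the indices form an ancestral line, and zero otherwise. The reference measure is the unconditional law times counting measure.

Changing the law of $x^*$ to $\pi_T$ multiplies this density by $\mathcal Z_T^{-1}\prod_{t<T}g_t(x^*_t)$. The result is $L_T/N$. Given the system, $x^*$ and $x'$ are independent with the same law, which proves reversibility. □

### 6.2 Conditional SQMC genealogies

**Theorem 3.** *Under the conditions of Theorem 1, with $x^*\sim\pi_T$, Theorems 1 and 2 hold for conditional SQMC with the same clock. The immortal particle may be one of the $n$ sampled particles. In particular, uniformly over $s<T$,*

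$$\mathbb P[x'_{T-s}\ne x^*_{T-s}]=e^{-\sigma_N(s)}+o(1).$$

*As $N\to\infty$, the probability of updating the first state stays bounded away from zero if and only if $T=O(N)$.*

*Proof.* Fix $\rho$ and put $t_0=\max(0,T-\lfloor\rho N\rfloor)$. Given $\mathcal F_{t_0}$, the conditional system has density $L_T/L_{t_0}$ with respect to the unconditional one. By (7), this density is within $(e^{\rho\delta_N}-1)^{1/2}$ of 1 in $L^1$.

Remark 1 gives both theorems for lags up to $\rho N$. Larger lags follow on letting $\rho\to\infty$, since lineages that have merged stay merged.

By Lemma 9, the immortal particle is a uniform final particle. Taking $n=2$ gives the update probability, because distinct particles almost surely have distinct states after generation 0. The last claim follows from (5). □

**Remark 2.** Suppose $N\ll T\ll N/\delta_N$. By (7), $\hat{\mathcal Z}_T/\mathcal Z_T\to1$ in $L^2$. The particle independent Metropolis–Hastings sampler built from SQMC has stationary acceptance probability $\mathbb E\min(L_T,L_T')$, where $L_T'$ is an independent copy, and this tends to one. Particle Gibbs built from the same algorithm updates the first state with probability tending to zero.

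## 7 Sorting by ancestry

The proof of Theorem 1 relies on neighbours in the sort having unrelated ancestry. This suggests a remedy. For $K\le N$, give particle $i$ of generation 0 the tag $\lceil Ki/N\rceil$, and let children inherit tags. In *tagged SQMC*, the particles are sorted by tag, and by $H^{-1}$ within each tag.

The device is related to island particle filters (Vergé et al., 2015), and to the sorting of whole trajectories in Gerber and Chopin (2015). Equations (6) and (14) and Lemma 9 do not use the sorting rule, so they remain valid.

**Theorem 4.** *Assume (A1), and use scrambled balanced point sets. In tagged SQMC, and in its conditional version with $x^*\sim\pi_T$, two uniformly chosen final particles have a common ancestor with probability at most*

$$8/K+20K^2T\delta_N/N.$$

*If $T\delta_N/N\to0$, then $K$ can be chosen so that stationary particle Gibbs updates all of $x_1^*,\dots,x^*_T$ with probability tending to one. For the Lipschitz models of Lemma 3, it suffices that $N\gg T^{d/(d+1)}$ when $d\ge2$, and $N\gg T^{3/5}$ when $d=1$.*

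*Proof.* Put $\vartheta=K^2T\delta_N/N$. We may assume $\vartheta\le1$.

Lemma 3 applies to each tag separately. Minkowski's inequality gives $\operatorname{Var}[Y|\mathcal F_t]\le K^2\bar Y^2\delta_N/N$. Hence

$$\mathbb EL_t^2\le e^\vartheta\le3,\qquad \mathbb P[L_T<1/2]\le4(e^\vartheta-1)\le8\vartheta .$$

For each tag $\alpha$, the martingale $L_t^\alpha=p_t(\alpha)L_t$ starts at a value at most $2/K$, and these values sum to one. By (14) and Lemma 3, its increments have variance at most $3\delta_N/N$. So

$$\mathbb E\sum_\alpha(L_T^\alpha)^2\le2/K+3\vartheta .$$

Particles with a common ancestor share a tag. Given the system, this has probability at most $\sum_\alpha(L_T^\alpha/L_T)^2$, whether they are sampled with or without replacement. For the conditional system, the expectation of this quantity carries an extra factor $L_T$. Splitting on the event $L_T<1/2$ bounds both expectations by $4(2/K+3\vartheta)+8\vartheta$.

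Finally, let $K\to\infty$ slowly enough that $\vartheta\to0$, and apply Lemma 9. □

**Remark 3.** Under (A1) and (A2), both sorting rules give bounded offspring counts. Under both, the rate $c_N(t)=\sum_i(\nu_t^{(i)})_2/(N)_2$ used by Brown (2020) has expectation of order $1/N$ for $t\ge2$. For the lower bound, $\sum_i(\nu_t^{(i)})_2$ is at least twice the number of childless particles, and low particles are childless with probability bounded below. Yet sampled lineages coalesce on time scale $N$ under one rule and not under the other. Moment bounds on offspring counts therefore cannot determine the genealogical time scale of SQMC.
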